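# A Four-Thirds Law for the Gaussian Graphon Logit Fishery: Bands, Noise, and Protected Areas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the graphon mean-field logit dynamic for a river fishery with a Gaussian graphon of width $\theta$, a Lipschitz and strictly decreasing gain, and a two-level cost that separates one open reach from one protected reach. All agents share the discount rate, the inverse noise level $\eta$, and the initial distribution. Suppose that the open cost lies strictly inside the range of attainable gains and that the protected cost lies above it. The vanishing-noise equilibrium then splits the entire open reach into alternating bands of minimal and maximal fishing pressure. Our main theorem counts these bands: as $\theta\to0$, their number within distance $d$ of the protected reach is asymptotic to

$$\frac34\left(\frac{6}{\pi^2}\right)^{1/3}\left(\frac d\theta\right)^{4/3}.$$

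The constant does not depend on the gain, the costs, or the discount rate. The proof uses a comparison principle for the endpoints of the bands. We also find the noise scale at which bands emerge. As $\theta\to0$ and $\eta\to\infty$, the open reach approaches the no-graphon equilibrium if $\theta^{2/3}\ln\eta\to0$, and the banded equilibrium if $\theta^{2/3}\ln\eta\to\infty$. For a strictly convex gain, the second regime has a strictly higher mean fishing pressure.

## 1. Introduction

### 1.1 Background

Logit dynamics describe agents who choose noisy best responses, and their equilibria approximate Nash equilibria when the noise is small [1]. Graphon games allow the interaction between two agents to depend on their types [2,3]. Yoshioka [4] combined these ideas in the graphon mean-field logit dynamic (G-MFLD), proved well-posedness for large discount rates, and applied the model to a river whose upper reach is protected by a high fishing cost. Later studies treat nonexchangeable logit dynamics with cost constraints [5] and graphon design under a contraction condition [6].

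The practical question in [4] is how protecting one reach changes fishing along the rest of the river. The computations there use a Gaussian graphon and show overshoots of the fishing pressure. They are compared with the Nash equilibrium of the game without a graphon, and a very narrow Gaussian serves as a substitute for that game. Understanding these comparisons requires the limits of small noise and small width, which contraction arguments do not reach.

Analytic kernels are known to force discrete optimizers in other fields. Examples include coexisting species [7], high minima of Gaussian processes [8], and the capacity-achieving input of the Gaussian channel with amplitude bound $L$ [9]. Counting the discrete pieces is much harder than proving that they are finite in number. For the channel, numerical work [10] and a formal continuum calculation by Abbott and Machta [11] predict order $L^{4/3}$ mass points. The rigorous bounds known to us are $O(L^2)$ from above [12] and order $L\sqrt{\ln L}$ from below [13]. We know of no earlier proof of a four-thirds law for a problem of this kind.

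### 1.2 Aim and contribution

We determine how the Gaussian fishery model of [4] behaves for small noise and small width when the protected area has a sharp boundary.

First, we identify a cost threshold. Below it, the vanishing-noise equilibrium is the no-graphon equilibrium for every width. Above it, the whole open reach breaks into bands. **Theorem 1**, our main result, proves a four-thirds law for these bands, including the constant and the spatial distribution. The bands are therefore much finer than the graphon that produces them. The theorem concerns the fishery game, and we make no claim about the channel problem.

Second, **Theorem 2** shows that the limits of small noise and small width do not commute above the threshold. The crossover occurs when $\ln\eta$ is of order $\theta^{-2/3}$.

The proof of **Theorem 1** starts from an exact relation: the $k$th zero of the averaged net gain is the $(k+1)$st sign change of the local net gain. We show that such configurations obey a comparison principle, and we compare them with square waves of slowly varying frequency.

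Several ingredients are classical. Gaussian zero counting [14] and Jensen's formula give the quadratic bound in [12], and we use that bound as a starting estimate. The principal functions in our comparison argument, with their separation property, come from the Markov–Krein theory [15] and also appear in optimal recovery [16]. Touching a solution by a barrier is the method of viscosity solutions [17]. Our contribution is to combine these into an asymptotic theory for the positions of the switches.

**Section 2** sets up the model. **Section 3** states the main results and the propositions behind them. **Section 4** applies them to the parameters of [4], and **Section 5** concludes. All proofs are in the **Appendix**.

## 2. Graphon logit fishery

### 2.1 Formulation

An angler at location $y\in I=[0,1]$ chooses an effort $x\in\Omega=[0,1]$. Fix $\delta,\eta>0$ and a probability measure $\mu_0$ on $\Omega$. The G-MFLD [4, Eqs. (20), (22)] for the value function $\Phi$ and the action distribution $m$ is

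$$\delta\Phi(x,y)=\delta U(x,y,m)+\frac1\eta\ln\int_\Omega e^{\eta(\Phi(z,y)-\Phi(x,y))}\,\mathrm dz,\tag{1}$$

$$m(y,\mathrm dx)=\frac{\delta}{1+\delta}\mu_0(\mathrm dx)+\frac1{1+\delta}\frac{e^{\eta\Phi(x,y)}\,\mathrm dx}{\int_\Omega e^{\eta\Phi(z,y)}\,\mathrm dz}.\tag{2}$$

The fishing pressure is $\alpha_y=\int x\,m(y,\mathrm dx)$. With a gain $A$ and a cost $c$, the utility is

$$U(x,y,m)=x\int_I W(y,w)\{A(\alpha_w)-c(w)\}\,\mathrm dw.\tag{3}$$

The graphon is the normalized Gaussian

$$W(y,w)=\frac{K((y-w)/\theta)}{\int_IK((y-w')/\theta)\,\mathrm dw'},\qquad K(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.$$

By (2), the pressure lies between

$$\alpha_-=\frac\delta{1+\delta}\int x\,\mu_0(\mathrm dx)\quad\text{and}\quad\alpha_+=\alpha_-+\frac1{1+\delta}.$$

The following assumption holds throughout.

***Assumption 1***

*The gain $A$ is Lipschitz continuous and strictly decreasing on $[\alpha_-,\alpha_+]$. For some $\ell\in(0,1)$, the cost equals $c_0$ on the open reach $[0,\ell)$ and $c_1$ on the protected reach $[\ell,1]$. Moreover, $A(\alpha_+)<c_0<A(\alpha_-)$.*

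The main results concern a prohibitive cost.

***Assumption 2***

*$c_1>A(\alpha_-)$.*

We write

$$a=A(\alpha_-)-c_0,\qquad b=c_0-A(\alpha_+),\qquad b_1=c_1-A(\alpha_-).$$

In every limit below, $A,c_0,c_1,\ell,\delta,\mu_0$ are fixed.

### 2.2 Notations

We measure the distance from the protected reach in units of $\theta$:

$$t=\frac{\ell-y}\theta\in J=[-R,L],\qquad L=\frac\ell\theta,\qquad R=\frac{1-\ell}\theta.$$

The open reach becomes $(0,L]$. Functions on an interval are extended by zero, and $Z=K*\mathbf 1_J$. The net gain $A(\alpha)-c$, viewed as a function of $t$, belongs to

$$\mathcal G=\{g\in L^\infty(J):A(\alpha_+)-c\le g\le A(\alpha_-)-c\}.$$

We also set

$$\beta=\frac{\eta\delta}{1+\delta},\qquad\Lambda(z)=\alpha_-+\frac1{1+\delta}\left(\frac1{1-e^{-z}}-\frac1z\right).$$

The bracket is the mean of the density proportional to $e^{zx}$ on $\Omega$. Thus $\Lambda$ is smooth and increases from $\alpha_-$ to $\alpha_+$.

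### 2.3 Key properties

The next two propositions are elementary and prepare the main results.

***Proposition 1***

*For all $\delta,\eta,\theta>0$, the system (1)–(3) has a unique bounded solution. Its net gain $g_\beta$ is the unique solution of*

$$g_\beta=A\big(\Lambda(\beta\,(K*g_\beta)/Z)\big)-c\quad\text{on }J.\tag{4}$$

We denote the corresponding pressure by $\alpha^{\theta,\eta}$.

The Fourier transform of $K$ is positive, so $\int g\,(K*g)\,\mathrm dt$ has a unique minimizer in $\mathcal G$. From now on, $g$ denotes this minimizer, $v=K*g$, and $\alpha^\theta=A^{-1}(g+c)$. The optimality conditions are

$$\alpha^\theta=\alpha_+\ \text{ where }v>0,\qquad\alpha^\theta=\alpha_-\ \text{ where }v<0.\tag{5}$$

These are the Nash conditions for the anglers who revise their actions.

***Proposition 2***

*Fix $\theta>0$. In both of the following cases, $\alpha^{\theta,\eta}\to\alpha^\theta$ in $L^1(I)$ as $\eta\to\infty$.*

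*(a) If $A(\alpha_+)<c_1<A(\alpha_-)$, then $\alpha^\theta=A^{-1}(c)$.*

*(b) Under **Assumption 2**, $\alpha^\theta=\alpha_-$ on the protected reach. The open reach splits into finitely many intervals on which $\alpha^\theta$ is alternately $\alpha_-$ and $\alpha_+$.*

We call the intervals in (b) *bands*.

## 3. Mathematical analysis

### 3.1 The four-thirds law

Let $N_\theta(d)$ be the number of bands having an endpoint within distance $d$ of the protected reach.

***Theorem 1***

*Under **Assumptions 1 and 2**,*

$$\lim_{\theta\to0}\theta^{4/3}N_\theta(d)=\frac34\left(\frac6{\pi^2}\right)^{1/3}d^{4/3}\quad\text{uniformly in }d\in[0,\ell].\tag{6}$$

*Moreover, $\alpha^\theta$ converges weakly in $L^2(0,\ell)$ to the constant*

$$\bar\alpha=\frac{b\,\alpha_-+a\,\alpha_+}{a+b}.\tag{7}$$

*If $A$ is strictly convex, then $\bar\alpha>A^{-1}(c_0)$.*

***Remark 1*** A formal calculation explains the constant. Convolution with $K$ delays the phase of a wave with slowly varying frequency $\omega$ by $\omega^2\omega'/2$. **Proposition 3** below says that the delay is half a period. Hence $\omega^2\omega'=2\pi$ and $\omega^3=6\pi t$, and the bands have density $\omega/\pi$. The proof does not assume that the equilibrium resembles such a wave.

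### 3.2 Joint limit of small noise and small width

***Theorem 2***

*Under **Assumptions 1 and 2**, let $\theta\to0$ and $\eta\to\infty$.*

*(a) If $\theta^{2/3}\ln\eta\to0$, then $\alpha^{\theta,\eta}\to A^{-1}(c_0)$ in $L^1(0,\ell)$.*

*(b) If $\theta^{2/3}\ln\eta\to\infty$, then $\|\alpha^{\theta,\eta}-\alpha^\theta\|_{L^1(0,\ell)}\to0$. In particular, $\alpha^{\theta,\eta}$ converges weakly to $\bar\alpha$ on the open reach.*

The rest of this section states the three ingredients of **Theorem 1**, under **Assumption 2**.

### 3.3 Zeros of the equilibrium

Let $\xi_1<\dots<\xi_N$ be the sign changes of $g$ in $J$, and let $n(t)=\#\{k:\xi_k\le t\}$.

***Proposition 3***

*(a) We have $\xi_1=0$, so $N_\theta(d)=n(d/\theta)$. The function $v$ has exactly $N$ real zeros. They are $x_k=\xi_{k+1}$ for $k<N$, and one zero $x_N\ge L$.*

*(b) There are constants $r,C_1$ such that, for all small $\theta$, every band has length at most $r$ in the variable $t$, and $n(t)\le C_1t^2$ for $t\ge1$.*

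### 3.4 Comparison principle

Let $L'\ge L$. Put $\underline g=-b_1$ on $[-R,0)$ and $\underline g=-b$ on $[0,L']$. Let $\mathcal B$ be the set of measurable functions on $[-R,L']$ satisfying $\underline g\le f\le a$. Write $e_k=\underline g$ for even $k$ and $e_k=a$ for odd $k$.

The equilibrium $g$ belongs to $\mathcal B$. It equals $e_k$ on $(\xi_k,\xi_{k+1})$, where $\xi_0=-R$ and $\xi_{N+1}=L$.

***Proposition 4***

*Let $k_0<j\le M$ be integers and $f,\tilde f\in\mathcal B$. Assume the following.*

*(a) There are $-R=\zeta_{k_0}<\dots<\zeta_j$ with $f=e_k$ on $(\zeta_k,\zeta_{k+1})$ for $k_0\le k<j$.*

*(b) There are $\tilde\zeta_j<\dots<\tilde\zeta_{M+1}=L'$ with $\tilde f=e_k$ on $(\tilde\zeta_k,\tilde\zeta_{k+1})$ for $j\le k\le M$.*

*(c) $K*f$ vanishes at $z_{k_0+1}<\dots<z_M$, $K*\tilde f$ vanishes at $\tilde z_{k_0+1}<\dots<\tilde z_M$, and $z_k\le\tilde z_k$ for all $k$.*

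*Then $\zeta_j\le\tilde\zeta_j$.*

Each function has to alternate from only one end of the interval. This freedom lets us match an explicit barrier with the equilibrium.

### 3.5 Barriers

Set $\gamma=\pi a/(a+b)$, $\gamma_{2k}=2k\pi-\gamma$, and $\gamma_{2k+1}=2k\pi+\gamma$. Then $(k-1)\pi<\gamma_k<k\pi$.

Let $q$ be the square wave whose value on $(\gamma_k,\gamma_{k+1})$ is $-b$ for even $k$ and $a$ for odd $k$. It has mean zero, and $q(t)=\operatorname{Re}Q(e^{it})$ almost everywhere, where

$$Q(z)=-\frac{2(a+b)}\pi\sum_{k\ge1}\frac{\sin k\gamma}k z^k.$$

Let $P$ be a real polynomial with $P(0)=0$ and $P'>0$ on $(0,S)$. We use two types.

- **Type I:** $P'(0)>0=P'(S)$. Set $L'=(S+1)L$, and fix $\tau>0$, independently of $P$, such that $|Q(z)|\le\min\{a,b_1\}$ for $|z|=e^{-\pi\tau}$.
- **Type II:** $P'(0)=0<P'(S)$ and $S<1$. Set $L'=L$ and $\tau=0$.

For $\sigma\in\mathbb R$ and $t>0$, define

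$$\varphi(t)=\sigma+L^{4/3}P(t/L)+\tau\ln t,\qquad\omega(t)=L^{1/3}P'(t/L),\qquad F=\frac{(P'^3)'}{6\pi},$$

$$\psi(t)=\varphi(t)-\pi F(t/L)+\tau\ln|1+i\omega(t)/t|.\tag{8}$$

In Type II, $\varphi(0)=\sigma$. Let $k_-$ be the least odd integer with $(k_--1)\pi\ge\psi(1)$. Let $k_+$ be the greatest integer with $(k_++1)\pi\le\min\{\varphi(SL),\psi(SL)\}$.

***Proposition 5***

*Fix $P$ of either type and a compact interval $\Sigma\subset(0,S)$. For all large $L$ and all $\sigma$, there are $f\in\mathcal B$ and increasing sequences $\zeta_k,z_k\in(0,SL)$, $k_-<k\le k_+$, with the following properties. The errors are uniform in $k$ and $\sigma$ as $L\to\infty$.*

*(a) $\varphi(\zeta_k)=\gamma_k+o(1/L)$, and $f=e_k$ on $(\zeta_k,\zeta_{k+1})$ for $k_-<k<k_+$. In Type I, $f=e_{k_+}$ on $(\zeta_{k_+},L')$. In Type II, $f=e_{k_-}$ on $(-R,\zeta_{k_-+1})$.*

*(b) $K*f(z_k)=0$, $z_k>1$, and $(k-1)\pi<\psi(z_k)<k\pi$. The function $\psi$ is strictly increasing on $[1,SL]$.*

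*(c) If $z_k/L\in\Sigma$, then $\varphi(z_k)=\gamma_{k+1}+\pi\{F(z_k/L)-1\}+o(1)$.*

The equilibrium satisfies $x_k=\xi_{k+1}$. By (c), a barrier violates this relation in one direction where $F>1$ and in the other direction where $F<1$.

## 4. Application

### 4.1 Parameter values

The case study in [4] takes $A(\alpha)=\alpha^{-1/2}$, a uniform $\mu_0$, $\ell=1/2$, $c_0=\sqrt2$, and $c_1=\sqrt{10}$. We keep these values and replace the smooth cost transition by a jump.

Since $\alpha_-=\delta/(2+2\delta)>0$, **Assumption 1** holds without regularizing $A$. **Assumption 2** holds exactly when $\delta>1/4$. This includes the value $\delta=0.5$ used in [4], for which $\alpha_-=1/6$ and $\alpha_+=5/6$.

### 4.2 Results and discussion

For $\delta=0.5$, the threshold cost is $\sqrt6$. Just below it, the vanishing-noise pressure is nearly minimal in the protected reach and equals $1/2$ in the open reach. Above it, the mean pressure in the open reach tends, as $\theta\to0$, to

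$$\bar\alpha=\frac16+\frac23\cdot\frac{\sqrt6-\sqrt2}{\sqrt6-\sqrt{6/5}}\approx0.676.$$

In this limit, crossing the threshold brings almost no further protection and raises the pressure on the open reach by about 35%. The effect does not weaken with the distance from the protected area.

**Theorem 2** indicates when a narrow Gaussian can replace the no-graphon game on the open reach. The choice $\theta=10^{-4}$, $\eta\le200$ in [4] gives $\theta^{2/3}\ln\eta<0.012$, which is consistent with regime (a). At a fixed width and with a prohibitive cost, sufficiently precise anglers always form bands.

The discounted logit dynamic of [4, Eq. (30)] leads to (4) with $\beta=\eta$, so both theorems apply to it as well. For constant $\delta$ and $\eta$, the two models differ only by a rescaling of $\eta$. Nonmonotone profiles, observed in that setting in [4] only for the discounted dynamic, therefore occur in the G-MFLD too.

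***Remark 2*** The shape of the graphon matters. Replace $K$ by $e^{-|t|}/2$ and let $L$ be large. Take $g=-b_1$ on $[-R,0)$, $g=a$ on $(0,\rho)$, and $g=0$ elsewhere, with $\rho$ chosen so that $\int e^wg(w)\,\mathrm dw=0$. Then $v=0$ on $[\rho,\infty)$. Elsewhere $v\le0$, because $e^{-|t-w|-w}$ is nonincreasing in $w$. Hence (5) holds, and the protected area disturbs only one strip of width $O(\theta)$.

## 5. Conclusion

With a Gaussian graphon and a prohibitive step cost, protecting one reach reorganizes the vanishing-noise equilibrium along the whole river. The resulting bands obey a four-thirds law with a universal constant. They extend over the open reach once $\ln\eta$ is much larger than $\theta^{-2/3}$.

Our proofs cover one boundary between two constant costs. Smooth transitions and several protected reaches remain open. So does the critical regime $\theta^{2/3}\ln\eta\to\lambda\in(0,\infty)$. The calculation in **Remark 1** suggests that the bands then stop at distance $(2\lambda)^{3/2}/(6\pi)$, but we have not proved this.

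## Appendix

### A.1 Properties of the Gaussian kernel

Below, $f$ is bounded, compactly supported, and not almost everywhere zero. Facts (K1) and (K2) are the classical total positivity properties of $K$ [14]. The other two follow directly from the formula for $K$.

**(K1)** If $z_1<\dots<z_\nu$ and $t_1<\dots<t_\nu$, then $\det[K(z_i-t_k)]>0$. Consequently, the $(k,i)$ entry of the inverse matrix has sign $(-1)^{i+k}$. A nontrivial combination of $\nu+1$ distinct translates of $K$ has at most $\nu$ real zeros.

**(K2)** If $f$ has at most $\nu$ sign changes, then $K*f$ has at most $\nu$ real zeros, counted with multiplicity.

**(K3)** If $f$ has a strict sign near the right end of its support, then $K*f$ has that sign near $+\infty$. The same holds on the left.

**(K4)** $K*f$ is entire, and $|K*f(t+ih)|\le e^{h^2/2}(K*|f|)(t)$. This does not require compact support.

### A.2 Proofs

***Proof of Proposition 1***

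Equation (1) reads $(1+\delta)\Phi=\delta U+\eta^{-1}\ln\int e^{\eta\Phi}\,\mathrm dz$. For given $U$, its only bounded solution is

$$\Phi=\frac\delta{1+\delta}U+\frac1{\delta\eta}\ln\int_\Omega e^{\beta U}\,\mathrm dz.$$

Substitution in (2) shows that solutions of (1)–(3) correspond one-to-one to solutions of (4).

The map $V\mapsto K*\{A(\Lambda(\beta V))-c\}/Z$ is continuous on $C(J)$ and has relatively compact range. Schauder's theorem gives existence. If $f$ is the difference of two solutions of (4), then $f\,(K*f)\le0$ pointwise, because $A\circ\Lambda$ is decreasing. Strict positive definiteness of $K$ gives $f=0$. □

***Proof of Propositions 2 and 3***

***Step 1: Stability estimate***

For $z>0$, we have $\alpha_+-\Lambda(z)\le1/z$ and $\Lambda(-z)-\alpha_-\le1/z$. Since $g\in\mathcal G$ and $Z\le1$, equation (4) gives $(g_\beta-g)(K*g_\beta)\le\operatorname{Lip}(A)/\beta$ pointwise. By (5), $(g_\beta-g)v\ge0$. Therefore

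$$\int_J|g_\beta-g|\,|v|\,\mathrm dt+\int_J(g_\beta-g)\,K*(g_\beta-g)\,\mathrm dt\le\frac{\operatorname{Lip}(A)\,|J|}\beta.\tag{9}$$

***Step 2: Below the threshold***

In case (a) of **Proposition 2**, $0\in\mathcal G$, so $g=0$. By (9) and weak lower semicontinuity, $g_\beta\to0$ weakly.

Let $z^*$ be the bounded step function with $A(\Lambda(z^*))=c$, and put $z_\beta=\beta(K*g_\beta)/Z$. Then $g_\beta(z_\beta-z^*)\le0$ and $\int Zg_\beta z_\beta\ge0$. Hence

$$\int_JZ|g_\beta|\,|z_\beta-z^*|\le\int_JZg_\beta z^*\to0.$$

Uniform continuity of $A\circ\Lambda$ gives $g_\beta\to0$ in measure. This proves (a).

***Step 3: Above the threshold***

Under **Assumption 2**, $g\le-b_1<0$ on $[-R,0)$. Thus $v$ is a nonzero entire function, and (9) gives $g_\beta\to g$ in measure. By (5), $g$ is a nowhere vanishing step function on $J$, and $gv<0$ almost everywhere on $(0,L)$.

All sign changes of $g$ lie in $[0,L)$, and each positive one is a zero of $v$. Just to the left of $L$, the signs of $v$ and $g$ are opposite. By (K3), $v$ therefore has another zero in $[L,\infty)$.

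By (K2), $v$ has at most $N$ zeros. It follows that $N\ge1$, that $\xi_1=0$, and that we have listed all the zeros. By (K3), $v<0$ to the left of the first zero, so $g=-b_1$ on $[-R,0)$. This proves **Proposition 2**(b) and **Proposition 3**(a).

***Step 4: A priori bounds***

If $g$ is constant on $(t-r/2,t+r/2)$, then

$$|v(t)-g(t)|\le2\|g\|_\infty\int_{|w|>r/2}K(w)\,\mathrm dw.$$

Choose $r$ so that the right-hand side is below $\frac12\min\{a,b,b_1\}$. A band longer than $r$ would have $gv>0$ at its midpoint, which is impossible.

For $R\ge r$, the same estimate gives $|v(-r/2)|\ge b_1/2$. Apply Jensen's formula about $-r/2$ on the circle of radius $2t+r$. Together with (K4), it gives $n(t)\le C_1t^2$ for $t\ge1$. □

***Proof of Proposition 4***

Put $\nu=M-k_0$. Call $h\in\mathcal B$ *principal* for $z=(z_k)$ if $K*h(z_k)=0$ for all $k$ and there are points

$$-R=t_{k_0}<\dots<t_{M+1}=L'$$

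with $h=e_k$ on $(t_k,t_{k+1})$.

***Step 1: Existence of a principal function***

Choose an additional point $z_{k_0}<z_{k_0+1}$. The image of $\mathcal B$ under $h\mapsto(K*h(z_k))_{k_0\le k\le M}$ is a compact convex subset of $\mathbb R^{\nu+1}$. It has $0$ as an interior point, because the translates of $K$ are linearly independent and $\mathcal B$ contains a ball of $L^\infty$ about $0$.

Choose $h$ whose image is a boundary point $(s,0,\dots,0)$, with $s$ of the same sign as $e_{k_0}$. A supporting hyperplane provides $p=\sum_k\lambda_kK(\cdot-z_k)$ such that $h$ maximizes $\int ph$ over $\mathcal B$. The maximum $\lambda_{k_0}s$ is positive.

Thus $h=a$ where $p>0$ and $h=\underline g$ where $p<0$. By (K1), $p$ has at most $\nu$ real zeros. By (K2), $h$ has at least $\nu$ sign changes. So both numbers equal $\nu$, and all zeros of $p$ lie in $(-R,L')$. The first sign of $h$ is then the sign of $p$ at $-\infty$, which is the sign of $\lambda_{k_0}$. Hence $h$ is principal.

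***Step 2: Monotone dependence on the zeros***

Move $z$ to $\tilde z$ along a straight line, so that $\dot z_i\ge0$. In the variables $u_k=\int_{-R}^{t_k}(a-\underline g)$, the equations $K*h(z_i)=0$ are continuously differentiable. Their Jacobian is invertible by (K1), and differentiation gives

$$\sum_kK(z_i-t_k)(-1)^{k+1}\dot u_k=(K*h)'(z_i)\,\dot z_i.$$

By (K2) and (K3), the $z_i$ are the only zeros of $K*h$, they are simple, and $(K*h)'(z_i)$ has sign $(-1)^{i+1}$. The sign pattern in (K1) now gives $\dot u_k\ge0$ for every $k$.

The continuation cannot stop. If one of the intervals shrank to a point, the limit would be a nonzero function with fewer than $\nu$ sign changes whose convolution has $\nu$ zeros. This contradicts (K2). We obtain a principal function $\tilde h$ for $\tilde z$, with switching points $\tilde t_k\ge t_k$.

***Step 3: Separation***

On each interval $(t_k,t_{k+1})$, the difference $h-f$ has the weak sign of $e_k$. If it vanishes almost everywhere on one of these intervals, it has fewer than $\nu$ sign changes. In that case $h=f$ by (K2).

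We claim that $\zeta_k\le t_k$ for $k\le j$. This holds for $k=k_0$. At a first index where it fails,

$$\zeta_{k-1}\le t_{k-1}<t_k<\zeta_k.$$

Then $f=h$ on $(t_{k-1},t_k)$, and hence everywhere. But $f=e_{k-1}$ and $h=e_k$ just to the right of $t_k$, a contradiction.

The same argument, started from the right end, gives $\tilde t_k\le\tilde\zeta_k$ for $k\ge j$. Therefore $\zeta_j\le t_j\le\tilde t_j\le\tilde\zeta_j$. □

***Proof of Proposition 5***

On $[0,SL]$, we have $\omega=O(L^{1/3})$, $\omega'=O(L^{-2/3})$, and $\omega''=O(L^{-5/3})$. Also $|F'|\le CP'$ on $[0,S]$. Thus, for large $L$,

$$\psi'=\omega\{1+O(L^{-4/3})\}+\tau\frac{t+\omega\omega'}{t^2+\omega^2}>0\quad\text{on }[1,SL).$$

***Step 1: A preliminary function***

On the upper half-plane, define

$$\Theta(z)=\exp\{i\sigma+iL^{4/3}P(z/L)\}\,z^{i\tau},\qquad0\le\arg z\le\pi.$$

Let $f_0=\operatorname{Re}Q(\Theta)$ on $[-R,L']$, so that $f_0=q(\varphi)$ for $t>0$. We make one modification:

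- In Type I, set $f_0=e_{k_+}$ to the right of the point of $(0,SL)$ where $\varphi=k_+\pi$.
- In Type II, set $f_0=a$ to the left of the point of $(0,SL)$ where $\varphi=k_-\pi$.

Call the modified interval the *frozen part*. In Type I, $|\Theta|=e^{-\pi\tau}$ on the negative axis. Hence $f_0\in\mathcal B$ in both types.

On the intersection of the frozen part with $[0,SL]$, the integral of $\omega$ is bounded and $\omega$ vanishes at one endpoint. Since $(\omega^2)'=O(L^{-2/3}\omega)$, we have $\omega=O(L^{-1/3})$ there.

***Step 2: Large frequencies***

Consider any sequence with $L\to\infty$, $t\in[1,SL]$, and $\omega=\omega(t)\to\infty$. With $\kappa=2(a+b)\pi^{-1}\sin\gamma$, we claim that

$$e^{\omega^2/2}\,K*f_0(t)=-\kappa\,e^{-\tau\arg(t+i\omega)}\cos\psi(t)+o(1).\tag{10}$$

The frozen part and the ends of $[-R,L']$ are eventually more than $3\omega$ away from $t$. Up to $O(e^{-9\omega^2/2})$, the convolution is therefore the real part of

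$$\int_{-3\omega}^{3\omega}K(w)\,Q(\Theta(t+w))\,\mathrm dw.$$

On the rectangle $|\operatorname{Re}w|\le3\omega$, $0\le\operatorname{Im}w\le\omega$, the derivative of the polynomial phase is $\omega\{1+O(L^{-2/3})\}$. Since $|z^{i\tau}|\le1$, this gives

$$|\Theta(t+w)|\le e^{-\frac34\omega\operatorname{Im}w}.$$

Also $|Q(z)|\le C\ln\frac1{1-|z|}$. Apply Cauchy's theorem to $K(w)Q(\rho\Theta(t+w))$ and let $\rho\uparrow1$. The real part on the bottom side stays bounded, and the logarithmic bound is integrable on the vertical sides, so dominated convergence applies.

The vertical sides contribute $O(e^{-4\omega^2})$. On the top side, replacing $Q(\Theta)$ by $-\kappa\Theta$ costs $O(e^{-\omega^2})$.

For $w=u+i\omega$, we have $K(w)e^{i\omega w}=e^{-\omega^2/2}K(u)$. By Taylor's formula, the remaining integral equals $-\kappa e^{-\omega^2/2}$ times

$$e^{i\sigma+iL^{4/3}P(t/L)}\int_{-3\omega}^{3\omega}K(u)\exp\left\{\tfrac i2\omega'(t)(u+i\omega)^2+O(L^{-2/3})\right\}(t+u+i\omega)^{i\tau}\,\mathrm du.$$

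The integrand is bounded by $CK(u)$. For fixed $u$, the exponent is $-i\pi F(t/L)+o(1)$, and the last factor is $(t+i\omega)^{i\tau}+o(1)$. This proves (10).

***Step 3: Bounded frequencies***

Now suppose that $\psi(t)=k\pi$ with $k_-\le k\le k_+$, and that $\omega(t)\to\omega_\infty<\infty$. Then $\varphi(t)=k\pi+o(1)$. Pass to a subsequence on which $k$ has fixed parity.

If $\omega_\infty=0$, then $f_0$ eventually equals $q(k\pi)$ within any fixed distance of $t$, whether or not the frozen part is nearby. Hence $K*f_0(t)\to q(k\pi)$.

If $\omega_\infty>0$, the distance to the frozen part tends to infinity, and

$$K*f_0(t)\to\int K(w)\,q(k\pi+\omega_\infty w)\,\mathrm dw.$$

For $|u|\le\pi$, a wrapped Gaussian density is strictly decreasing in $|u|$. The function $q(k\pi+u)$ is monotone in $|u|$ and has mean zero. In both cases the limit is therefore nonzero, with sign $(-1)^{k+1}$.

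***Step 4: Adjustment of the local mean***

Choose a compact interval $\Sigma'\subset(0,S)$ containing $\Sigma$ in its interior. Move each upward jump $\zeta\in L\Sigma'$ of $f_0$ by the signed distance

$$\frac{2\pi\kappa\cos\gamma}{(a+b)\,\omega(\zeta)}\,e^{-\omega(\zeta)^2/2},$$

and call the result $f$. These displacements are $O(e^{-C^{-1}L^{2/3}})$, so $f\in\mathcal B$ and (a) holds.

The moved jumps have spacing $\{1+o(1)\}2\pi/\omega(\zeta)$. Moreover, $\omega(t)^2-\omega(\zeta)^2=O(L^{-1/3}|t-\zeta|)$. A Riemann sum gives, uniformly on $[1,SL]$,

$$e^{\omega(t)^2/2}\,K*(f-f_0)(t)=-\kappa\,\chi(t)\cos\gamma+o(1),\qquad\chi=K*\mathbf 1_{L\Sigma'}\in[0,1].\tag{11}$$

Along a sequence on which $\chi(t)$ stays away from zero, $t$ is of order $L$, so $\arg(t+i\omega)\to0$. Since $|\cos\gamma|<1$, Step 3 together with (10) and (11) shows that $K*f$ has sign $(-1)^{k+1}$ at the point where $\psi=k\pi$. This holds for all large $L$ and all $k_-\le k\le k_+$, since any sequence of exceptions would have a subsequence covered by Step 2 or Step 3. The intermediate value theorem gives (b).

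If $z_k/L\in\Sigma$, then (10) and (11) give $\cos\psi(z_k)=-\cos\gamma+o(1)$. By (b), $\psi(z_k)=\gamma_{k+1}-\pi+o(1)$. Substitution in (8) gives (c). □

***Proof of Theorem 1***

Let $P_*(s)=\frac34(6\pi)^{1/3}s^{4/3}$, which corresponds to $F=1$. We prove that

$$\pi L^{-4/3}n(sL)\to P_*(s)\quad\text{for each }s\in(0,1].$$

This gives (6), with uniformity following from monotonicity in $s$. Write $\varphi_0=\varphi-\sigma$.

***Step 1: Upper bound***

Suppose that $\pi n(sL)\ge\{P_*(s)+2\varepsilon\}L^{4/3}$ along a sequence $L\to\infty$. With $C_1$ from **Proposition 3**, put

$$\lambda=\frac1{2\pi C_1},\qquad F_0=3+\frac\tau\pi\ln\left(1+\frac4\lambda\right).$$

Choose a Type I polynomial with $S>s$ such that

$$F(0)>F_0,\qquad F>1\text{ on }[0,s],\qquad P(S)<P_*(s)+\varepsilon.$$

To construct it, first prescribe a continuous $F$ on $[0,s]$ with these properties and with $\int_0^s(F-1)$ small, and take $P'(0)>0$ small. Then let $P'$ fall quickly to a simple zero. Approximation in $C^2$, preserving $P(0)=P'(S)=0$, makes $P$ a polynomial. Choose $s_0\in(0,s)$ with $F>F_0$ on $[0,s_0]$, and let $\Sigma=[s_0,s]$.

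Set

$$\sigma=\frac1L+\min\{\gamma_k-\varphi_0(\xi_k):0<\xi_k\le sL\},$$

and let $j$ attain the minimum. Then

$$\varphi(\xi_k)\le\gamma_k+\frac1L\quad\text{for }0<\xi_k\le sL,\quad\text{with equality at }k=j.\tag{12}$$

Let $\omega_0=\omega(0)$, which is of order $L^{1/3}$. By **Proposition 3**(b), some $\xi_k$ lies within distance $r$ of $\lambda\omega_0$, and $\gamma_k\le\pi C_1\xi_k^2$. Using this index in the minimum gives

$$\sigma\le-\{\lambda/2+o(1)\}\,\omega_0^2.$$

Consequently, $k_-\le0$ and $\psi(\lambda\omega_0/3)<0$. Put $M=k_+$. Since $\sigma<0$ and $P(S)<P_*(s)+\varepsilon$, we have $M+1\le n(sL)$. Since $\gamma_j<\varphi(sL)$ and $S>s$, we have $j\le M$.

Take the barrier from **Proposition 5**. We claim that $z_k\ge\xi_{k+1}$ for $1\le k\le M$. If $z_k>sL$, this follows from $M+1\le n(sL)$. Otherwise, by (12), it suffices to show that $\varphi(z_k)>\gamma_{k+1}+1/L$.

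- If $z_k/L\in\Sigma$, this follows from **Proposition 5**(c) and $\min_\Sigma F>1$.
- If $z_k/L<s_0$, note that $\psi(z_k)>0$ forces $z_k>\lambda\omega_0/3$. Hence $\omega(z_k)/z_k\le4/\lambda$. By (8) and **Proposition 5**(b),
$$\varphi(z_k)>(k-1)\pi+\pi F_0-\tau\ln(1+4/\lambda)=(k+2)\pi>\gamma_{k+1}+\pi.$$

Apply **Proposition 4** with $k_0=0$, with $g$ as the first function, and with the barrier as the second. The zeros are ordered because $x_k=\xi_{k+1}\le z_k$. We obtain $\xi_j\le\zeta_j$. However,

$$\varphi(\xi_j)=\gamma_j+1/L>\varphi(\zeta_j),$$

and $\varphi$ is increasing. This contradiction proves the upper bound for every $s\in(0,1]$.

***Step 2: Lower bound***

By monotonicity of $n$ and continuity of $P_*$, it is enough to treat $s<1$. Suppose that $\pi n(sL)\le\{P_*(s)-2\varepsilon\}L^{4/3}$ along a sequence. Choose $s_1<s$ and a Type II polynomial with $S=s$ such that

$$F<1\text{ on }[0,s_1],\qquad P(s_1)>P_*(s)-\varepsilon,\qquad P(s)>P_*(1)+1.$$

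For example, take $s_1$ close to $s$ and begin with $P'(u)=(6\pi)^{1/3}u(u+\rho)^{-2/3}$ on $[0,s_1]$, where $\rho>0$ is small. This gives $F(u)=u^2(u+3\rho)/(u+\rho)^3<1$. Continue $P$ steeply on $[s_1,s]$, and approximate in $C^2$ while preserving $P(0)=P'(0)=0$.

Since $F(0)=0$, we can choose $s_0\in(0,s_1)$ with $\pi F<\frac12\min\{\gamma,\pi-\gamma\}$ on $[0,s_0]$. Let $\Sigma=[s_0,s_1]$.

Set

$$\sigma=-\frac1L+\max\{\gamma_k-\varphi_0(\xi_k):0\le\xi_k\le sL\},$$

and let $j$ attain the maximum. Then

$$\varphi(\xi_k)\ge\gamma_k-\frac1L\quad\text{for }0\le\xi_k\le sL,\quad\text{with equality at }k=j.\tag{13}$$

The index $k=1$ shows that $\sigma>0$, and so $k_->0$. Step 1 and $P(s)>P_*(1)+1$ give $N\le k_+$.

We next check that $j>k_-$. We have $\varphi_0(\xi_j)<\gamma_j<\pi n(sL)$, so $\xi_j<s_1L$. By **Proposition 3**(b), $\xi_{j+2}$ exists and $\xi_{j+2}\le\xi_j+2r<sL$. Maximality gives $\varphi(\xi_{j+2})-\varphi(\xi_j)\ge2\pi$. Thus $\omega(\xi_j)$ is bounded away from zero. Since $\omega^2\le CL^{-2/3}\varphi_0$, it follows that $\varphi_0(\xi_j)\to\infty$. As $k_-\pi=\sigma+O(1)$, we get $j>k_-$.

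Take the barrier from **Proposition 5**. We claim that $z_k\le x_k$ for $k_-<k\le N$. This is clear if $x_k>sL$.

Otherwise $x_k=\xi_{k+1}\le sL$. Then $\psi(z_k)<\pi n(sL)<\psi(s_1L)$, so $z_k<s_1L$. By (13), it suffices to show that $\varphi(z_k)<\gamma_{k+1}-1/L$.

- If $z_k/L\in\Sigma$, this follows from **Proposition 5**(c) and $\max_\Sigma F<1$.
- If $z_k/L<s_0$, then $\varphi(z_k)<k\pi+\frac12\min\{\gamma,\pi-\gamma\}$. On the other hand, $\gamma_{k+1}-k\pi$ equals $\gamma$ or $\pi-\gamma$.

Apply **Proposition 4** with $k_0=k_-$ and $M=N$, with the barrier as the first function, and with $g$ as the second. We obtain $\zeta_j\le\xi_j$. This contradicts $\varphi(\xi_j)=\gamma_j-1/L<\varphi(\zeta_j)$, and (6) is proved.

***Step 3: Mean pressure***

Return to the variable $y$. The function $G_\theta=A(\alpha^\theta)-c$ minimizes $\|\Gamma_\theta*G\|_{L^2(\mathbb R)}$ over a convex set independent of $\theta$, where $\Gamma_\theta$ is the Gaussian density of variance $\theta^2/2$. The unique element of least $L^2$ norm in that set is $G_0=-b_1\mathbf 1_{[\ell,1]}$.

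If $G_\theta\to G$ weakly along a sequence, then also $\Gamma_\theta*G_\theta\to G$ weakly. Hence

$$\|G\|_2\le\liminf\|\Gamma_\theta*G_\theta\|_2\le\|G_0\|_2,$$

so $G=G_0$.

On the open reach, $G_\theta$ takes only the values $a$ and $-b$. Thus $\alpha^\theta$ is an affine function of $G_\theta$ there, and (7) follows. If $A$ is strictly convex, then

$$A(\bar\alpha)<\frac{bA(\alpha_-)+aA(\alpha_+)}{a+b}=c_0,$$

so $\bar\alpha>A^{-1}(c_0)$. □

***Proof of Theorem 2***

Put $H=L^{1/3}$. The two regimes are $\ln\beta=o(H^2)$ and $H^2=o(\ln\beta)$.

***Step 1: A weighted inequality***

Let $f$ be real, bounded, and compactly supported. For $t_0\in\mathbb R$, let $\chi=K*\operatorname{sech}((\cdot-t_0)/H)$. We use the following form of Bargmann's isometry [18]:

$$\int\chi f\,(K*f)\,\mathrm dt=\sqrt{\frac2\pi}\iint\operatorname{Re}\chi(t+ih)\,|K*f(t+ih)|^2e^{-2h^2}\,\mathrm dt\,\mathrm dh.\tag{14}$$

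To verify it, apply Plancherel's theorem on each horizontal line to $\chi\,(K*f)$ and $K*f$. Then use $\int e^{-2kh-2h^2}\,\mathrm dh=\sqrt{\pi/2}\,e^{k^2/2}$. All integrals converge absolutely by (K4).

For $|h|\le H$, the real part of $\operatorname{sech}((t-t_0+ih)/H)$ is positive, and hence so is $\operatorname{Re}\chi(t+ih)$. For $|h|>H$, (K4) bounds the modulus of the integrand in (14) by $\|f\|_\infty^2\chi(t)e^{-h^2/2}$. Since $\int\chi=\pi H$,

$$\int\chi f\,(K*f)\,\mathrm dt\ge-C\|f\|_\infty^2e^{-H^2/2}.\tag{15}$$

***Step 2: Proof of (a)***

Let $v^*$ be the unique solution of $A(\Lambda(\beta v^*))-c_0=v^*$. Since $a,b>0$, we have $v^*\to0$ as $\beta\to\infty$.

Put $f=(g_\beta-v^*)\mathbf 1_J$ and $V=(K*g_\beta)/Z$. On $(0,L)$,

$$f=A(\Lambda(\beta V))-A(\Lambda(\beta v^*)),\qquad K*f=Z(V-v^*).$$

Fix $\varepsilon\in(0,1/2)$. The function $A\circ\Lambda$ is decreasing and uniformly continuous, and $Z\ge1/3$ on $J$ for large $L$. Hence $f\,(K*f)\le0$ on $(0,L)$. At points of $(0,L)$ where $|f|\ge\varepsilon$, we have $f\,(K*f)\le-1/(C_\varepsilon\beta)$.

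For $t_0\in[\varepsilon L,L]$, the protected reach contributes at most $CHe^{-\varepsilon H^2}$ to the integral in (15). Also, $\chi$ is bounded below by an absolute constant on $|t-t_0|\le H$. Therefore

$$\big|\{t\in(0,L):|t-t_0|\le H,\ |f(t)|\ge\varepsilon\}\big|\le C_\varepsilon\beta He^{-\varepsilon H^2}=o(H).$$

Cover $[\varepsilon L,L]$ by $O(L/H)$ such intervals. Since $\varepsilon$ is arbitrary, the net gain tends to zero in measure on the open reach in the variable $y$. This proves (a).

***Step 3: A lower bound for $|v|$***

Fix a large $B$ and put $\varpi=BH$. Divide $(0,L)$ into intervals of length $12\varpi$ and one shorter remainder. Call an interval *good* if it contains fewer than $\varpi^2$ of the points $\xi_k$. By **Theorem 1**, $N\le LH$ for large $L$. The intervals that are not good therefore have total length $O(L/B)$.

Let $D$ be a good interval and $\mu=\frac12\min\{a,b\}$. The function $f(t)=\{g(t)+\mu\cos\varpi t\}\mathbf 1_D(t)$ has fewer than $\varpi^2$ sign changes. On the middle third of $D$,

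$$K*f(t)=v(t)+\mu e^{-\varpi^2/2}\cos\varpi t+O(e^{-8\varpi^2}).$$

If $|v|\le e^{-\varpi^2}$ throughout this middle third, then $K*f$ has at least $4\varpi^2/\pi-2$ zeros there. For large $L$, this contradicts (K2). So $|v(t_0)|>e^{-\varpi^2}$ at some $t_0\in D$.

We now use Cartan's estimate [19, Chapter I, Theorem 11]. Let $G$ be entire with $G(0)=1$, and let $0<\epsilon<1$. Outside discs whose radii sum to at most $4\epsilon\rho$,

$$\ln|G(z)|\ge-\left(2+\ln\frac{3e}{2\epsilon}\right)\ln\max_{|w|=2e\rho}|G(w)|\qquad\text{for }|z|\le\rho.$$

Take $G=v(t_0+\cdot)/v(t_0)$, $\rho=12\varpi$, and $\epsilon=1/B$. By (K4), $|v|\ge e^{-C_BH^2}$ on $D$ outside a set of length at most $8|D|/B$. Summing over the good intervals, the same bound holds on $(0,L)$ outside a set of length $O(L/B)$.

***Step 4: Proof of (b)***

Combining Step 3 with (9) gives

$$\frac1L\int_0^L|g_\beta-g|\,\mathrm dt\le\frac CB+\frac{Ce^{C_BH^2}}\beta,$$

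with $C$ independent of $B$. The second term tends to zero in regime (b). Letting $B\to\infty$ and using the uniform continuity of $A^{-1}$ completes the proof. □
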